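\documentclass{svproc}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cY}{{\mathcal Y}}
\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}
\numberwithin{equation}{section}

\begin{document}
\mainmatter
\title{Recovering a Random Linear Code from its Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recovering a Random Linear Code from its Matroid}
\institute{}
\maketitle

\begin{abstract}
A random linear $[n,k]_q$-code over a large field is close to maximum distance separable (MDS): on average, only about a fraction $1/q$ of the sets of $k$ coordinates fail to be information sets. We study when these exceptional sets identify the code. Suppose that $\min(k,n-k)\geq n/\sqrt{\log n}$, that $q/n\to\infty$ and that $q\leq\binom nk e^{-n^{0.95}}$. We prove that, after a vanishing fraction of the codes is discarded, any two codes with the same information sets differ only by coordinate scalings and a field automorphism. This fails once $q\geq 2\binom nk/(k(n-k))$. We deduce that there are $2^{(1/4+o(1))n^3}$ representable matroids on $n$ labelled elements, so that the constant in Nelson's upper bound is sharp.
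\end{abstract}

\section{Introduction}\label{intro}
Ganesan~\cite{gan} showed that over a field of super-linear and sub-quadratic size, the weight spectrum of a typical linear code is close to the MDS spectrum. A typical code is exactly MDS only when the field size $q$ passes the much larger threshold $\binom nk$ (Appuswamy et al.~\cite{app}; see also~\cite{rate}). Below that threshold it has some words of weight at most $n-k$, which an MDS code lacks. The zero sets of these words tell us which sets of $k$ coordinates are not information sets; in other words, they give the matroid of the code. All MDS codes have the same matroid, and one might expect the matroid of an approximately MDS code to say little about it.

We prove the opposite. Suppose that the rate is at distance at least $1/\sqrt{\log n}$ from $0$ and $1$. For every super-linear $q\leq\binom nk e^{-n^{0.95}}$, a random code can be recovered from its matroid, up to equivalence, with probability tending to one. For $q\geq2\binom nk/(k(n-k))$ it cannot. Recovery therefore stops at $q=\binom nk^{1-o(1)}$. The statement is about information, and we do not give an efficient algorithm.

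Binary and ternary codes are always determined by their matroids (Brylawski and Lucas~\cite{bry}), and so are quaternary codes whose matroids are $3$-connected (Kahn~\cite{kahn}). For $q\geq7$, a $3$-connected matroid can have arbitrarily many inequivalent representations (Oxley et al.~\cite{ovw}). It has only one if it contains $PG(2,q)$ as a minor (Geelen and Whittle~\cite{gw}), but this needs $n>q^2$ and so cannot happen in our range.

Our result also counts matroids. Nelson~\cite{nel} proved that for $n\geq12$, at most $2^{n^3/4}$ matroids on $n$ labelled elements are representable over some field. The best earlier lower bound known to us comes from Alon~\cite{alon} and has a smaller constant in the exponent. We show that $1/4$ is the correct constant, already over any one algebraically closed field.

Section~\ref{main} contains the precise statements, followed by their proofs.

\section{Recovery of linear codes from their matroids}\label{main}
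An $[n,k]_q$-code is a $k$-dimensional subspace of $\F^n$. We put $r=n-k$ and $[n]=\{1,\ldots,n\}$, and we write $S+u$ and $S-u$ for adding and removing an element. Logarithms are natural unless a base is shown, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$.

A $k$-set $S\subseteq[n]$ is an \emph{information set}, or a \emph{basis}, if the columns of a generator matrix indexed by $S$ are linearly independent. Otherwise $S$ is \emph{dependent}. The family of bases is the \emph{matroid} of the code. Two codes are \emph{equivalent} if one is the image of the other under a map
\[(c_1,\ldots,c_n)\mapsto(d_1\phi(c_1),\ldots,d_n\phi(c_n)),\]
where the $d_i$ are non-zero and $\phi$ is an automorphism of $\F$. Equivalent codes have the same matroid, and an equivalence class has at most $(q-1)^{n-1}\log_2q\leq q^n$ members. We call a set of codes \emph{recoverable} if any two of its members with the same matroid are equivalent.

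\begin{theorem}\label{thm_rec}
Let the integer $k=k(n)$ and the prime power $q=q(n)$ satisfy
\begin{equation}\label{cond}
\min(k,n-k)\geq\frac{n}{\sqrt{\log n}}\quad\text{and}\quad\frac qn\longrightarrow\infty,
\end{equation}
and denote the collection of all $[n,k]_q$-codes by ${\mathcal P}$.\\
$(a)$ If $q\leq\binom nk e^{-n^{0.95}}$, then there is a recoverable set ${\mathcal Q}\subseteq{\mathcal P}$ with
\[\#{\mathcal Q}\geq(1-o(1))\cdot\#{\mathcal P}.\]
If moreover $q\leq e^{\sqrt n}$, then ${\mathcal Q}$ can be chosen so that any code in ${\mathcal P}$ with the same matroid as a code in ${\mathcal Q}$ is equivalent to that code.\\
$(b)$ If $q\geq\frac{2}{k(n-k)}\binom nk$, then every recoverable subset of ${\mathcal P}$ has size $o(\#{\mathcal P})$.
\end{theorem}

\begin{theorem}\label{thm_count}
For every fixed algebraically closed field $\mathbb K$, the number of matroids on $[n]$ representable over $\mathbb K$ is $2^{n^3/4-O(n^{2.95})}$. The same estimate holds for the number of matroids on $[n]$ representable over at least one field.
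\end{theorem}

When $q$ is near $\binom nk$, the dependent sets are too scarce for us to solve for the entries of a generator matrix one at a time. We use two other steps. First we show that the gradients of the vanishing minors have nearly full rank (Lemma~\ref{lem_rank}), so that the matroid confines the code to a list. Next we show that a wrong member of the list is very unlikely to remain consistent with the matroid when further random entries are revealed (Lemma~\ref{lem_ext}).

The first step uses the expansion of random Cayley graphs (Alon and Roichman~\cite{ar}). The second borrows the conditioning argument of Montanari~\cite{mon} and of Raghavendra and Tan~\cite{rt}, the linearity test of Blum, Luby and Rubinfeld~\cite{blr}, and a closure argument familiar from sum-product theory (Bourgain et al.~\cite{bkt}).

\subsection*{Preliminary Estimates}
Let $G$ be a uniformly random $k\times n$ matrix over $\F$ with columns $g_1,\ldots,g_n$, and let $g_S$ denote the columns indexed by $S$. A uniformly random square matrix is singular with probability between $1/q$ and $1/(q-1)$.

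Given that $[k]$ is a basis, row operations turn $G$ into $[I\,|\,A]$, where $A$ is a uniformly random $k\times r$ matrix. So for $q\geq3$, a bound on the mean of a non-negative function of $G$ that is invariant under row operations also holds for $[I\,|\,A]$, up to a factor $2$. The codes generated by the matrices $[I\,|\,A]$ form a fraction $1-O(1/q)$ of ${\mathcal P}$.

We index the rows of $A$ by $[k]$ and its columns by $[n]\setminus[k]$. A $k$-set $S$ corresponds to the minor of $A$ with rows $[k]\setminus S$ and columns $S\setminus[k]$. The matroid is thus the same thing as the set of vanishing minors of $A$, which we call the \emph{pattern} of $A$. Two matrices $A$ and $B$ give equivalent codes exactly when $B$ is obtained from $A$ by a field automorphism and non-zero scalings of rows and columns. In that case we call $A$ and $B$ equivalent.

\begin{lemma}\label{lem_mom}
Let $\cF$ be a family of $M\geq1$ sets of size $k$, let $Z$ be the number of them that are dependent for $G$, and put $\delta=\frac1q+\frac{q+n^2}{M}$.\\
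$(a)$ We have $\E\left(\frac{qZ}{M}-1\right)^2=O(\delta)$.\\
$(b)$ Suppose that every $S\in\cF$ contains $u$ and avoids $v$. With probability $1-O(\delta)$, there is a dependent $S\in\cF$ such that $S-u+v$ is a basis.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_mom}}: Suppose that $\#(S\setminus S')=d\geq1$. The $k-d$ common columns are linearly dependent with probability at most $2q^{-d-1}$. Otherwise, modulo their span, the remaining columns form two independent uniform $d\times d$ matrices. Hence
\begin{equation}\label{pair}
\Pb(S\text{ and }S'\text{ are both dependent})\leq(q-1)^{-2}+2q^{-d-1}.
\end{equation}
At most $Mn^2$ pairs have $d=1$, so $\E(qZ/M)^2\leq1+O(\delta)$. Since $\E(qZ/M)\geq1$, part $(a)$ follows.

By $(a)$, we have $Z\geq M/(2q)$ with probability $1-O(\delta)$. By~(\ref{pair}), the expected number of $S\in\cF$ with both $S$ and $S-u+v$ dependent is $O(M/q^2)$. Markov's inequality now gives $(b)$.~$\qed$

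Until the end of the proof of Theorem~\ref{thm_rec}$(a)$, we assume its hypotheses and take $n$ large. Note that $\log q\leq n$. Set
\[m=\lceil n^{0.9}\rceil\quad\text{and}\quad\eta=q^{-1}+e^{-n^{0.9}}\leq n^{-1}.\]
For disjoint $X,Y\subseteq[n]$, let $\cF(X,Y)$ be the family of $k$-sets that contain $X$ and avoid $Y$. As long as $\#X,\#Y\leq6m$, each element added to $X$ or $Y$ shrinks this family by a factor of at most $2\sqrt{\log n}$. Therefore
\begin{equation}\label{size}
\#\cF(X,Y)\geq q\,e^{n^{0.94}}\quad\text{whenever }\#X,\#Y\leq6m,
\end{equation}
and Lemma~\ref{lem_mom} applies to these families with $\delta=O(\eta)$. We use part $(a)$ of that lemma together with the inequality
\begin{equation}\label{quad}
z\leq2+(z-1)^2\quad\text{for all real }z.
\end{equation}

We also need an exchange formula. Let $S$ be a $(k-1)$-set avoiding $u$ and $v$ such that $S+v$ is a basis, and put
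\[\rho_S(u,v)=\frac{\det(g_S,g_u)}{\det(g_S,g_v)}.\]
Thus $g_u\equiv\rho_S(u,v)g_v$ modulo the span of $g_S$. Write $g_j=\sum_{i\in S+v}h_{ij}g_i$ for $j\notin S+v$. By Cramer's rule, $h_{ij}=0$ exactly when $S+v-i+j$ is dependent. If $i\in S$, $j\notin S+u+v$ and $h_{ij}\neq0$, then reducing modulo the span of $g_{S-i+j}$ gives
\begin{equation}\label{exch}
\rho_S(u,v)=h_{vu}\quad\text{and}\quad\rho_{S-i+j}(u,v)=h_{vu}-\frac{h_{vj}h_{iu}}{h_{ij}}.
\end{equation}

\subsection*{The Rank of the Vanishing Minors}
\begin{lemma}\label{lem_rank}
Let $A$ be a uniformly random $k'\times r'$ matrix, where $k'\in\{k,k-m\}$ and $r'\in\{r,r-m\}$.\\
$(a)$ With high probability, the gradients at $A$ of the minors that vanish at $A$ span a space of dimension at least $k'r'-n^{1.4}$.\\
$(b)$ One can assign to each pattern a list of at most $q^{n^{1.55}}$ matrices so that, with high probability, $A$ is on the list of its own pattern. If $q\leq e^{\sqrt n}$, then each non-empty list contains all the matrices with that pattern.
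\end{lemma}

The idea for $(a)$ is as follows. Replacing $g_u$ by $g_u+ag_v$ makes different minors vanish for different $a\in\F$. Taken over all $a$, their gradients span almost everything. We show that, modulo a small space, almost all values of $a$ give the same span.

\emph{Proof of Lemma~\ref{lem_rank}$(a)$}: We write the proof for $(k',r')=(k,r)$. It uses~(\ref{size}) only for $\#X,\#Y\leq5m$, so it applies unchanged to the other sizes.

For a family $\cF$ of $k$-sets and an invertible $n\times n$ matrix $T$, consider the polynomials $\mathbf X\mapsto\det(\mathbf XT)_S$, $S\in\cF$, in the entries of a $k\times n$ matrix $\mathbf X$. Let $L(\cF,T)$ be the span of the gradients at $G$ of those polynomials that vanish at $G$. All these spaces lie in one space of dimension $kn\leq n^2$. We omit $T$ when it is the identity, and we write $L$ for the space $L(\cF)$ given by the family of all $k$-sets. Put
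\[\dim(L_1\mid L_2)=\dim(L_1+L_2)-\dim L_2.\]
The matrix $GT$ is uniform. By the chain rule, the spaces $L(\cdot,T)$ therefore have the same joint law as the spaces $L(\cdot)$, up to a fixed linear isomorphism. So the estimates in Steps 1 and 2 hold for every fixed $T$.

\emph{Step 1: two estimates from symmetry.} Fix disjoint subsets $X_1$, $X_2$, $Y_1$, $Y_2$, $Y_3$, $\Pi$ of $[n]$, each of size $m$, and two further elements $u,v$. Put
\[\cF_0=\cF(X_1\cup X_2,\,Y_1\cup Y_2\cup Y_3),\quad\cF_1=\cF(X_2,\,Y_2\cup Y_3),\quad\cF_2=\cF(\emptyset,Y_3).\]
For any family $\cF$, let $\cF^{uv}$ consist of the $S\in\cF$ with $u\notin S$ or $v\in S$. The determinants of these sets do not change when a multiple of column $v$ is added to column $u$. With $\theta=n^2/m^2\leq n^{0.2}$, we claim that for every $p\in\Pi$,
\begin{equation}\label{two}
\E\dim\big(L(\cF_0)\mid L(\cF_1^{uv})\big)\leq\theta\quad\text{and}\quad\E\dim\big(L(\cF_1)\mid L(\cF_2^{pv})\big)\leq\theta.
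\end{equation}

Let $\cK=\cF_0\setminus\cF_0^{uv}$. Transposing $u$ with an element of $Y_1+u$, and $v$ with an element of $X_1+v$, produces $(m+1)^2$ copies of $\cK$. Every copy other than $\cK$ itself lies in $\cF_1^{uv}$. For any subspaces $L_i$ we have
\[\sum_i\dim\Big(L_i\;\Big|\;\sum_{j\neq i}L_j\Big)\leq\dim\sum_iL_i.\]
Apply this to the spaces of the copies. The right side is at most $n^2$. The permutations of $Y_1+u$ and of $X_1+v$ act transitively on the copies, so all terms on the left have the same mean. This proves the first bound in~(\ref{two}). The second is proved in the same way, using $Y_2$ and $X_2$. Transposing $u$ alone with the elements of $Y_3+u$ similarly gives
\begin{equation}\label{one}
\E\dim\big(L(\cF_2)\mid L(\cF(\emptyset,\{u\}))\big)\leq n^2/m.
\end{equation}

\emph{Step 2: two families with the same span.} Define
\[f(\cF)=\E\dim\big(L(\cF)\mid L(\cF_1^{uv})\big),\]
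so that $f(\cK)\leq\theta$. Starting from $\cK$, go through the elements $p\in\Pi$ in turn. At each one, split the current family according to whether $p\in S$, and keep a part with the smaller value of $f$. At one of these $m$ steps, $f$ drops by at most $\theta/m$. Fix the element $p$ of that step, and call the two parts $\cK_0$ (where $p\notin S$) and $\cK_1$ (where $p\in S$).

Both parts have $f$-value within $\theta/m$ of that of their union. Since dimensions are integers,
\begin{equation}\label{same}
\Pb\big(L(\cK_0)+L(\cF_1^{uv})\neq L(\cK_1)+L(\cF_1^{uv})\big)\leq2\theta/m.
\end{equation}
Here $\cK_0=\cF(X+u,Y+v)$ for some deterministic sets with $\#X\leq3m$ and $\#Y\leq4m$.

\emph{Step 3: varying one coefficient.} For $a,b,c\in\F$, let $T_{a,b}$ and $T'_{c,b}$ be the following column operations, which fix all other columns:
\begin{align*}
T_{a,b}&:\ (g_u,g_p)\mapsto(g_u+ag_v,\ g_p+bg_v),\\
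T'_{c,b}&:\ (g_u,g_p)\mapsto(g_u+g_p+cg_v,\ g_p+bg_v).
\end{align*}
Each of the following spaces depends only on $G$ and the displayed argument:
\begin{align*}
N(a)&=L(\cK_0,T_{a,b}),&F(b)&=L(\cF_1^{uv},T_{a,b}),\\
N'(c)&=L(\cK_0,T'_{c,b}),&F'(b)&=L(\cF_1^{uv},T'_{c,b}).
\end{align*}
The operation $T'_{a+b,b}$ is $T_{a,b}$ followed by adding column $p$ to column $u$. Every set in $\cK_1$ contains both $u$ and $p$, so $L(\cK_1,T_{a,b})=L(\cK_1,T'_{a+b,b})$. Using~(\ref{same}) twice, we see that for each $(a,b)$, with probability at least $1-4\theta/m$,
\begin{equation}\label{edge}
N(a)+F(b)+F'(b)=N'(a+b)+F(b)+F'(b).
\end{equation}

Let $s=\lceil32\log q\rceil$. Choose $a_0,b_1,\ldots,b_s\in\F$ uniformly, independently of each other and of $G$, and put
\[U=N(a_0)+\sum_{i=1}^s\big(F(b_i)+F'(b_i)\big).\]
We first show that $U$ adds little to $L$. By~(\ref{two}), each of the following has mean dimension at most $\theta$:
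\begin{itemize}
\item $N(a_0)$ modulo $F(0)\subseteq L$;
\item $F(b_i)$ modulo $L(\cF_2^{pv},T_{0,b_i})=L(\cF_2^{pv})\subseteq L$;
\item $F'(b_i)$ modulo $L(\cF_2^{pv},T'_{0,b_i})=L(\cF_2^{pv},T'_{0,0})\subseteq L(\cF_2,T'_{0,0})$.
\end{itemize}
The operation $T'_{0,0}$ changes only column $u$. So by~(\ref{one}), the space $L(\cF_2,T'_{0,0})$ has mean dimension at most $n^2/m$ modulo $L$. Hence
\begin{equation}\label{cost}
\E\dim(U\mid L)\leq(2s+1)\theta+n^2/m=O(n^{1.2}).
\end{equation}

Next let $\Omega=\{a\in\F:N(a)\subseteq U\}$. We claim that
\begin{equation}\label{omega}
\E(1-\#\Omega/q)=O(\theta/m+1/q)=O(n^{-0.7}).
\end{equation}
Form the bipartite multigraph on two copies of $\F$ that joins $a$ on the left to $a+b_i$ on the right, for each $i$. By Hoeffding's inequality, with probability at least $1-4/q$, every non-trivial additive character $\chi$ satisfies $|\sum_i\chi(b_i)|\leq s/2$. In that case the second eigenvalue is at most $s/2$, so at least $st/4$ edges leave any set of $t\leq q$ vertices.

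Delete the edges for which~(\ref{edge}) fails, and let $\beta$ be their fraction. Then $\E\beta\leq4\theta/m$. By the expansion, the remaining components with at most $q$ vertices contain at most $8\beta q$ vertices in total. There is at most one larger component, and by~(\ref{edge}) the space $N(a)+U$ is the same for all its left vertices. If $a_0$ is one of these vertices, then they all belong to $\Omega$. Since $a_0$ is independent of the graph and the deleted edges,~(\ref{omega}) follows.

\emph{Step 4: the space $U$ is large.} Let $\cS=\{S-u:S\in\cK_0\}$ and $\rho_S=\rho_S(u,v)$. If $S\in\cS$ and $S+v$ is a basis, then
\[\det(g_S,g_u+ag_v)=\det(g_S,g_v)\,(\rho_S+a).\]
So the gradient $\nabla\rho_S$ lies in $N(-\rho_S)$, and it lies in $U$ whenever $-\rho_S\in\Omega$.

Let $Z(a)$ count the sets of $\cK_0$ that are dependent for $GT_{a,0}$. For an independent uniform $S\in\cS$, the probability that $\rho_S$ is defined and $-\rho_S\notin\Omega$ is at most
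\begin{equation}\label{miss}
\E\sum_{a\notin\Omega}\frac{Z(a)}{\#\cS}\leq2\,\E(1-\#\Omega/q)+O(\eta)=O(n^{-0.7}),
\end{equation}
by~(\ref{quad}), Lemma~\ref{lem_mom}$(a)$ and~(\ref{omega}).

For this uniform $S$, consider the $(k-\#X-1)(r-\#Y-1)$ pairs $(i,j)$ with $i\in S\setminus X$ and $j\notin S\cup Y\cup\{u,v\}$. Call such a pair \emph{usable} if $S+v$ is a basis, $h_{ij}h_{vj}h_{iu}\neq0$ and $-\rho_{S-i+j}\in\Omega$. For a uniform pair, the set $S-i+j$ is uniform in $\cS$. By~(\ref{miss}), the expected number of pairs that are not usable is therefore $O(n^{1.3})$.

The gradients of the $kr$ coordinates $h_{\cdot\cdot}$ are linearly independent. By~(\ref{exch}), for a usable pair, $\nabla\rho_{S-i+j}$ is a non-zero multiple of $\nabla h_{ij}$ plus a combination of $\nabla h_{vu}$, $\nabla h_{vj}$ and $\nabla h_{iu}$. So the usable pairs give linearly independent vectors of $U$.

Now relabel the coordinates so that $X\subseteq[k]$ and $Y\cap[k]=\emptyset$. Condition on $[k]$ being a basis, and regard the entries of $A$ as rational functions of $G$. Each $\rho_S$ with $S\in\cS$ is, up to sign, a ratio of minors of $A$ that avoid the rows $X$ and the columns $Y$. The independent vectors above therefore lie in
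\[\Lambda_{X,Y}=\mathrm{span}\{\nabla A_{ij}:i\notin X,\ j\notin Y\},\]
which has dimension $(k-\#X)(r-\#Y)$. This exceeds the number of pairs by at most $n$. Together with~(\ref{cost}) we obtain $\E\dim(\Lambda_{X,Y}\mid L)=O(n^{1.3})$.

Use three relabellings in which the sets $X$ are pairwise disjoint and so are the sets $Y$. Each entry of $A$ is excluded by at most two of them. So the span $\Lambda$ of all the $\nabla A_{ij}$ satisfies $\E\dim(\Lambda\mid L)=O(n^{1.3})$. Finally, $\det g_S$ equals $\pm\det g_{[k]}$ times the corresponding minor of $A$. Hence $L\subseteq\Lambda$, and $\dim L$ is the dimension in the statement. Markov's inequality completes the proof.~$\qed$

\emph{Proof of Lemma~\ref{lem_rank}$(b)$}: Suppose first that $q>e^{\sqrt n}$, and let $t=\lceil n^{1.4}\rceil$. For any set ${\mathcal N}$ of minors, let ${\mathcal L}({\mathcal N})$ consist of the matrices at which these minors vanish and have gradients of rank at least $k'r'-t$. By $(a)$, the matrix $A$ is on the list of its pattern with high probability.

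For each matrix of ${\mathcal L}({\mathcal N})$, we can fix $t$ entries so that the Jacobian in the remaining entries has full column rank. The remaining entries then form an isolated solution of the equations. By B\'ezout's inequality~\cite{ful}, any system of equations of degree at most $d$ in $D$ variables has at most $d^D$ isolated solutions over an algebraically closed field. Thus
\begin{equation}\label{list}
\#{\mathcal L}({\mathcal N})\leq(n^2q)^t\,n^{n^2}\leq q^{n^{1.55}}.
\end{equation}

Now suppose that $q\leq e^{\sqrt n}$. Call an entry \emph{forced} if it is the bottom right corner of a vanishing minor in which its cofactor is non-zero. The pattern tells us which entries are forced, and it determines each of them from the entries that precede it in lexicographic order. An entry outside the first $\lceil10\sqrt n\rceil$ rows and columns is the corner of at least $2^{10\sqrt n}\geq q^2n^2$ minors. By Lemma~\ref{lem_mom}$(b)$, it is forced with probability $1-O(1/q)$.

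The expected number of unforced entries is thus $O(n^{1.5})$. So with high probability, at most $q^{n^{1.55}}$ matrices have the pattern of $A$. Let the list of a pattern consist of all its matrices when there are at most this many, and let it be empty otherwise.~$\qed$

\subsection*{Eliminating Wrong Candidates}
In this subsection $G=[I\,|\,A]$. Fix a set $V$ of $m$ rows and a set $W$ of $m$ columns of $A$. The entries outside the block $V\times W$ form the \emph{frame} of $A$. The submatrix obtained by deleting the rows $V$ and the columns $W$ is the \emph{core}.

Let $w\in W$ and let $\mathbf v=(v_1,\ldots,v_6)$ be distinct elements of $V$. From now on, $\cS$ is the family of $(k-1)$-sets that contain $V\setminus\mathbf v$ and avoid $\mathbf v\cup W$. If the entries $A_{v_lw}$ are given the values $a_l$, then for $S\in\cS$,
\begin{equation}\label{form}
\det(g_S,g_w)=\alpha_{S,0}+\sum_{l=1}^6\alpha_{S,l}\,a_l,\quad\text{where }\alpha_{S,l}=\det(g_S,g_{v_l})\text{ for }l\geq1.
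\end{equation}
All seven coefficients depend only on the frame. Let $H_S\subseteq\F^6$ be the zero set of~(\ref{form}), and let $\cS^*=\{S\in\cS:\alpha_{S,1}\neq0\}$.

We call $(w,\mathbf v)$ \emph{regular} for a given frame if the following conditions hold. In them, $S,S'\in\cS$, $a\in\F^6$ and $\rho\in\F$ are independent and uniform.\\
$(r1)$ $\E_a\big(q\,\Pb_S(a\in H_S)-1\big)^2\leq\sqrt\eta$.\\
$(r2)$ $\E_\rho\big(q\,\Pb_S(\alpha_{S,l}=\rho\,\alpha_{S,l'})-1\big)^2\leq\sqrt\eta$ for all distinct $l,l'\in[6]$.\\
$(r3)$ For each $l$, all but at most $q\sqrt\eta$ values of $A_{v_lw}$ are \emph{covered}. A value is covered if there is a $(k-1)$-set $J$, containing $V-v_l$ and avoiding $W+v_l$, such that $J+v_l$ is a basis and $J+w$ is dependent at that value.\\
$(r4)$ $q\,\Pb(S,S'\in\cS^*\text{ and }H_S=H_{S'})\leq\eta^{4.5}$.\\
$(r5)$ All but a fraction $\sqrt{n/q}$ of the sets $S$ are \emph{generic}. This means that $S+v_1$ is a basis and that the coordinates in this basis satisfy two conditions. First, $h_{v_1j}\neq0$ for all $j\notin S\cup W\cup\{v_1\}$. Second, $h_{iv_2}h_{ij_0}\neq0$ for all $i\in S\setminus V$, where $j_0$ is the least index outside $S\cup V\cup W$.

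We call $w$ \emph{good} if $(w,\mathbf v)$ is regular for at least half of the tuples $\mathbf v$.

Suppose that a second frame is given. Delete the columns $W-w$ from both frames, so that each lacks only the $m$ entries in $V\times\{w\}$. Let $\cY_w\subseteq\F^V$ be the set of completions of the first matrix that have the same pattern as some completion of the second.

\begin{lemma}\label{lem_ext}
$(a)$ With high probability, at least half of the $w\in W$ are good.\\
$(b)$ For all large $n$, if $w$ is good for the first frame and the two cores are not equivalent, then $\#\cY_w\leq q^{m-n^{0.7}}$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_ext}$(a)$}: By Markov's inequality, it suffices to show that a fixed $(w,\mathbf v)$ is regular with high probability.

By Lemma~\ref{lem_mom}$(a)$, the left sides of $(r1)$ and $(r2)$ have mean $O(\eta)$. For $(r2)$, we apply the lemma to the uniform matrix with $g_{v_l}$ replaced by $g_{v_l}-\rho g_{v_{l'}}$. By Lemma~\ref{lem_mom}$(b)$, the expected fraction of uncovered values is $O(\eta)$. A set is generic when a certain collection of $O(n)$ minors is non-zero, so it fails to be generic with probability $O(n/q)$. Markov's inequality gives these four conditions with high probability.

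The event in $(r4)$ implies that the functionals $\det(g_S,\cdot)$ and $\det(g_{S'},\cdot)$ are non-zero and take proportional values on $g_{v_1},\ldots,g_{v_6},g_w$. We estimate this for the uniform $k\times n$ matrix. If the functionals are linearly independent, then their values form a uniform $2\times7$ matrix, which has rank less than $2$ with probability $O(q^{-6})$. If $\#(S'\setminus S)\geq6$, then they are non-zero and proportional with probability at most $q^{-6}$. The pairs with $\#(S'\setminus S)\leq5$ form a fraction $O(n^{10}/\#\cS)$. By~(\ref{size}), the left side of $(r4)$ has mean $O(\eta^5)$, so $(r4)$ also holds with high probability.~$\qed$

\emph{Proof of Lemma~\ref{lem_ext}$(b)$}: Suppose that $\#\cY_w>q^{m-n^{0.7}}$. We show that the cores are equivalent. Primes denote quantities computed from the second frame. Since $\cY_w\neq\emptyset$, the two frames have the same bases among the sets that avoid $W$. All $o(1)$ terms below are uniform over the frames.

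\emph{Step 1: a product measure.} Let $y$ be uniform on $\cY_w$, and let $i_1,\ldots,i_m$ be a uniformly random ordering of $V$. With $\mathsf H$ denoting entropy, put
\[d_t=\log q-\E\,\mathsf H(y_{i_t}\mid y_{i_1},\ldots,y_{i_{t-1}})\quad\text{and}\quad\kappa=n^{-0.2}\log q.\]
The $d_t$ are non-negative and non-decreasing, and their sum is at most $n^{0.7}\log q$. So $d_t\leq2\kappa$ for $t\leq m/2$, and some $t\leq m/2-6$ satisfies $d_{t+6}-d_{t+1}=O(\kappa/m)=O(n^{-0.1})$.

Condition on $y_{i_1},\ldots,y_{i_t}$ and consider the next six entries. The relative entropy of their joint law with respect to the product of its marginals has mean
\[\sum_{l=1}^6(d_{t+l}-d_{t+1})=O(n^{-0.1}).\]
The relative entropy of each marginal with respect to the uniform law has mean $d_{t+1}\leq2\kappa$. Since $w$ is good, Markov's inequality lets us fix the ordering and the conditioned values so that these seven bounds hold up to a constant factor and $(w,\mathbf v)$ is regular, where $\mathbf v=(i_{t+1},\ldots,i_{t+6})$.

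Let $\cY\subseteq\F^6$ be the projection of $\cY_w$ to $\mathbf v$. By Pinsker's inequality, the product of the six marginals gives mass $1-o(1)$ to $\cY$.

We have $\log(1/\eta)\geq\frac12n^{-0.1}\log q$ and $\eta\to0$, so $\kappa+1=o(\log(1/\eta))$. Define $R$ by $\log R=\sqrt{(\kappa+1)\log(1/\eta)}$. Then
\begin{equation}\label{rsmall}
R=\eta^{-o(1)}\leq q^{o(1)}.
\end{equation}
In each marginal, the values of probability greater than $R/(2q)$ have total mass $O((\kappa+1)/\log R)=o(1)$. Remove them. By $(r3)$, the uncovered values that remain have mass at most $R\sqrt\eta=o(1)$. Remove these too, and normalize. We obtain probability measures $\mu_l\leq R/q$, supported on covered values, whose product $\mu$ satisfies $\mu(\cY)=1-o(1)$.

Let $y\in\cY_w$, let $y'$ be a matching completion of the second matrix, and suppose that $y_{v_l}$ is covered by means of the set $J$. In either matrix, the determinant of $J+w$ is a non-constant affine function of the entry $(v_l,w)$ and does not involve the other missing entries. It vanishes in one matrix exactly when it vanishes in the other. Hence $y'_{v_l}=\sigma_l(y_{v_l})$ for an injective function $\sigma_l$ whose domain contains the support of $\mu_l$. Consequently, for every $S\in\cS$ and every $a\in H_S\cap\cY$ in the support of $\mu$,
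\begin{equation}\label{pres}
\alpha'_{S,0}+\sum_{l=1}^6\alpha'_{S,l}\,\sigma_l(a_l)=0.
\end{equation}

\emph{Step 2: each $\sigma_l$ is mostly additive, up to a constant.} By~(\ref{quad}) and $(r1)$,
\[\E_S\,q\,\mu(H_S\setminus\cY)\leq2(1-\mu(\cY))+R^6\sqrt\eta=o(1).\]
Under $\mu$, the $\chi^2$-distance of $a_1+\rho a_2$ from the uniform law is
\[\sum_{\xi\neq0}|\widehat\mu_1(\xi)|^2|\widehat\mu_2(\rho\xi)|^2.\]
By Parseval's identity, its mean over $\rho\in\F$ is at most $R^2/q=o(1)$. The same holds for the pairs $(a_3,a_4)$ and $(a_5,a_6)$. Using $(r2)$ and $(r5)$, we can therefore fix one $S$ with the following properties, where we omit the subscript $S$:
\begin{itemize}
\item $\alpha_1,\ldots,\alpha_6$ are non-zero, and hence so are $\alpha'_1,\ldots,\alpha'_6$;
\item $q\,\mu(H_S\setminus\cY)=o(1)$;
\item for $i=1,2,3$, the law $\pi_i$ of $\alpha_{2i-1}a_{2i-1}+\alpha_{2i}a_{2i}$ is within $o(1)$ of uniform in total variation.
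\end{itemize}

Independently for each $i$ and each $z\in\F$, sample $(a_{2i-1},a_{2i})$ from $\mu_{2i-1}\times\mu_{2i}$ conditioned on $\alpha_{2i-1}a_{2i-1}+\alpha_{2i}a_{2i}=z$, and set
\[f_i(z)=\alpha'_{2i-1}\sigma_{2i-1}(a_{2i-1})+\alpha'_{2i}\sigma_{2i}(a_{2i}).\]
If $\pi_i(z)=0$, set $f_i(z)=0$. Let $(z_1,z_2,z_3)$ be uniform subject to $z_1+z_2+z_3=-\alpha_0$. By~(\ref{pres}), the equation
\begin{equation}\label{pex}
f_1(z_1)+f_2(z_2)+f_3(z_3)=-\alpha'_0
\end{equation}
fails with probability at most
\[\Pb\big(\pi_i(z_i)<1/(2q)\text{ for some }i\big)+8q\,\mu(H_S\setminus\cY)=o(1).\]

The linearity test~\cite{blr} states that if a function $f:\F\to\F$ satisfies $f(x+x')=f(x)+f(x')$ for a fraction $1-o(1)$ of the pairs, then it agrees with an additive map on a fraction $1-o(1)$ of $\F$.

Fix $f_2$ and $f_3$ so that~(\ref{pex}) still fails with probability $o(1)$, with $f_1$ random. Apply~(\ref{pex}) at the four points whose first two coordinates are $(z_1,z_2)$, $(z_1-x,z_2)$, $(z_1,z_2-x')$ and $(z_1-x,z_2-x')$. We find that for a suitable fixed triple, $f(x)=f_3(z_3+x)-f_3(z_3)$ satisfies the hypothesis of the test, and $f(x')=f_2(z_2)-f_2(z_2-x')$ for a fraction $1-o(1)$ of the $x'$. So $f_2$ and $f_3$ agree, up to constants and on a fraction $1-o(1)$ of $\F$, with the same additive map $\tau$.

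By~(\ref{pex}), the random value $f_1(z)-\tau(z)$ then equals a fixed constant with probability $1-o(1)$ for uniform $z$. Since $\pi_1$ is nearly uniform, the sum
\[\big(\alpha'_1\sigma_1(a_1)-\tau(\alpha_1a_1)\big)+\big(\alpha'_2\sigma_2(a_2)-\tau(\alpha_2a_2)\big)\]
is constant with $\mu$-probability $1-o(1)$. Its two terms are independent, so each is constant with probability $1-o(1)$. The same argument applies to the other two pairs.

Thus there are additive maps $\tau_l$ and constants $c_l$ such that the set
\[\cY^*=\{a\in\cY\cap\mathrm{supp}\,\mu:\ \sigma_l(a_l)=\tau_l(a_l)+c_l\text{ for all }l\}\]
has $\mu$-measure at least $1/2$. Its density $\gamma$ in $\F^6$ is therefore at least $R^{-6}/2$. Since $\sigma_l$ is injective, the image of $\tau_l$ has at least $q/(2R)$ elements, and so
\begin{equation}\label{ker}
\#\ker\tau_l\leq2R.
\end{equation}

\emph{Step 3: a field automorphism.} Call an affine hyperplane of $\F^6$ \emph{rich} if it contains at least $\gamma q^5/2$ points of $\cY^*$. A uniformly random affine function takes pairwise independent uniform values. By Chebyshev's inequality, it has fewer than $\gamma q^5/2$ zeros in $\cY^*$ with probability at most $4/(\gamma q^5)$. There are $q^7$ affine functions and each hyperplane arises from $q-1$ of them. So at most $8q/\gamma$ hyperplanes are not rich.

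Call $S$ rich if $S\in\cS^*$ and $H_S$ is rich. By the Cauchy--Schwarz inequality, $(r4)$ and~(\ref{rsmall}),
\begin{equation}\label{poor}
\Pb_S(S\in\cS^*\text{ and }S\text{ is not rich})\leq\sqrt{8\eta^{4.5}/\gamma}=o(n^{-2}).
\end{equation}

Let $S$ be rich. By~(\ref{pres}), the additive map $a\mapsto\sum_l\alpha'_{S,l}\tau_l(a_l)$ is constant on $H_S\cap\cY^*$. It therefore vanishes on a subgroup of index at most $2/\gamma$ in the linear hyperplane $\sum_l\alpha_{S,l}a_l=0$.

For additive maps on $\F$, we write $\approx$ for equality on a subgroup of index $R^{O(1)}$. Each deduction below combines a bounded number of such relations. By~(\ref{rsmall}) and~(\ref{ker}), a relation $c\,\tau_l\approx0$ forces $c=0$.

Fix $l\geq2$ and put $\rho_{S,l}=\rho_S(v_l,v_1)=\alpha_{S,l}/\alpha_{S,1}$. Restricting to the line on which $a_l=x$, $a_1=-\rho_{S,l}x$ and the other coordinates vanish, we get
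\begin{equation}\label{approx}
\tau_1(\rho_{S,l}\,x)\approx\rho'_{S,l}\,\tau_l(x)\quad\text{for every rich }S.
\end{equation}
By $(r5)$ and~(\ref{poor}), a fraction $1-o(1)$ of $\cS$ is rich. By $(r2)$, the corresponding values $\rho_{S,l}$ then fill more than half of $\F$, so every $\rho\in\F$ is a sum of two of them. Adding two instances of~(\ref{approx}) gives a scalar $\psi_l(\rho)$, necessarily unique, with $\tau_1(\rho x)\approx\psi_l(\rho)\tau_l(x)$.

In particular $\tau_1\approx\psi_l(1)\tau_l$, so $\psi_l(1)\neq0$. Thus $\phi(\rho)=\psi_l(\rho)/\psi_l(1)$ is the unique scalar with
\[\tau_1(\rho x)\approx\phi(\rho)\,\tau_1(x).\]
This uniqueness shows that $\phi$ does not depend on $l$, that it preserves sums and products, and that $\phi(1)=1$. So $\phi$ is an automorphism of $\F$, and
\begin{equation}\label{ratio}
\rho'_{S,l}=\psi_l(1)\,\phi(\rho_{S,l})\quad\text{for every rich }S\text{ and }2\leq l\leq6.
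\end{equation}

\emph{Step 4: the cores.} Each set in $\cS$ has the same number, at most $n^2$, of neighbours $S-i+j$ in $\cS$. By $(r5)$ and~(\ref{poor}), we can fix a generic rich $S$ such that all its neighbours in $\cS^*$ are rich. Let $h$ and $h'$ be the coordinates in the basis $S+v_1$ for the two frames. Below, $i$ ranges over $S\setminus V$ and $j$ over the indices outside $S\cup V\cup W$.

Apply $\phi^{-1}$ to the second generator matrix and rescale its columns $v_2,\ldots,v_6$, so that~(\ref{ratio}) says that primed and unprimed ratios are equal. Then rescale its columns $j$ and $i$ so that $h'_{v_1j}=h_{v_1j}$ and $h'_{iv_2}=h_{iv_2}$. This is possible because these numbers are non-zero, and it does not change the ratios. Now~(\ref{exch}) gives $h'_{v_1v_l}=h_{v_1v_l}$ and
\[\frac{h'_{iv_l}}{h'_{ij}}=\frac{h_{iv_l}}{h_{ij}}\quad\text{whenever }h_{ij}\neq0\text{ and }2\leq l\leq6.\]
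Taking $l=2$ gives $h'_{ij}=h_{ij}$ when $h_{ij}\neq0$. The same is true when $h_{ij}=0$, since the two frames have the same bases. Taking $j=j_0$ then gives $h'_{iv_l}=h_{iv_l}$ for all $l$.

So the two families of columns indexed by $[n]\setminus W$, each taken modulo its columns in $V\setminus\mathbf v$, have identical coordinates. Taking the further quotient by the columns $\mathbf v$ shows that the cores are equivalent.~$\qed$

\subsection*{Proof of Theorem~\ref{thm_rec}}
We begin with part $(a)$. Fix $V$ and $W$ as above. A $k\times r$ matrix has one submatrix obtained by deleting the rows $V$ and another obtained by deleting the columns $W$. Call the matrix \emph{listed} if each of these is on the list of its own pattern. By Lemma~\ref{lem_rank}$(b)$, the matrix $A$ is listed with high probability.

Condition on the frame of $A$, and assume that at least half of the $w\in W$ are good. The frame determines the patterns of both submatrices. So the frame of any listed matrix $B$ with the same pattern as $A$ belongs to a fixed collection of at most $q^{2n^{1.55}}$ candidates.

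Consider a candidate whose core is not equivalent to the core of $A$. It can be completed to a matrix with the pattern of $A$ only if, for every $w\in W$, column $w$ of the block of $A$ lies in $\cY_w$. These columns are independent and uniform in $\F^V$. By Lemma~\ref{lem_ext}$(b)$, the probability that some such candidate can be completed is at most
\[q^{2n^{1.55}-mn^{0.7}/2}=o(1).\]
With Lemma~\ref{lem_ext}$(a)$, we conclude that the following holds with high probability:\\
$(*)$ $A$ is listed, and every listed matrix with the same pattern as $A$ has a core equivalent to that of $A$.

Now take three choices of $(V,W)$ in which the sets $V$ are pairwise disjoint and so are the sets $W$. Every entry lies in at least one of the three cores. Fix a row and a column outside all these sets. Since $q/n\to\infty$, with high probability they contain no zero of $A$. We can then \emph{normalize} $A$ by scaling its rows and columns so that this row and this column consist of ones. Fix one further entry that is common to the three cores. With probability $1-O(q^{-1/2})$, its normalized value lies in no proper subfield of $\F$.

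Let ${\mathcal Q}$ consist of the codes whose matrix $A$ has these two properties and satisfies $(*)$ for all three choices. Then $\#{\mathcal Q}\geq(1-o(1))\#{\mathcal P}$.

Suppose that $A$ and $B$ give codes in ${\mathcal Q}$ with the same matroid. By $(*)$, their corresponding cores are equivalent. After both matrices are normalized, this says that on each core, $B$ is the entrywise image of $A$ under a field automorphism. The three automorphisms agree on a generator of $\F$ and so are equal. Hence $A$ and $B$ are equivalent.

The only property of $B$ used here, besides its pattern, is that it is listed for the three choices. If $q\leq e^{\sqrt n}$, then by Lemma~\ref{lem_rank}$(b)$ this is true of every matrix with the pattern of $A$. This proves $(a)$.

For part $(b)$, let $Z$ be the total number of dependent $k$-sets, and put $\lambda=\binom nk/q\leq kr/2$. In this range $q$ exceeds every fixed power of $n$. Lemma~\ref{lem_mom}$(a)$ therefore gives $\E(Z-\lambda)^2=O(kr)$, so all but $o(\#{\mathcal P})$ codes have $Z\leq3kr/4$. These codes have at most
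\[\left(\tbinom nk+1\right)^{3kr/4}\leq(qn^2)^{3kr/4}\]
different matroids. A recoverable set contains at most $q^n$ codes with any one matroid. Since $q^n(qn^2)^{3kr/4}=o(q^{kr})$ and $\#{\mathcal P}\geq q^{kr}$, part $(b)$ follows.~$\qed$

\subsection*{Proof of Theorem~\ref{thm_count}}
Both upper bounds follow from the theorem of Nelson~\cite{nel} stated in Section~\ref{intro}, so we only need the lower bound over $\mathbb K$. Let $k=\lfloor n/2\rfloor$.

If $\mathbb K$ has positive characteristic, let $q$ be the largest power of that characteristic not exceeding $\binom nk e^{-n^{0.95}}$. Then $\log_2q=n-O(n^{0.95})$. By Theorem~\ref{thm_rec}$(a)$, at least
\[\tfrac12\,q^{kr-n}=2^{n^3/4-O(n^{2.95})}\]
matroids on $[n]$ are representable over $\F\subseteq\mathbb K$.

If $\mathbb K$ has characteristic zero, let $q$ be the largest prime not exceeding the same bound. By Bertrand's postulate, again $\log_2q=n-O(n^{0.95})$. By Lemma~\ref{lem_rank}$(a)$, at least half of the matrices $A$ have a set of at least $kr-n^{1.4}$ vanishing minors with linearly independent gradients. By Hensel's lemma, such an $A$ lifts to a matrix over the $q$-adic integers at which these minors still vanish.

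Let ${\mathcal N}$ be the pattern of the lift. It contains the chosen minors, and all its members vanish at $A$, so $A\in{\mathcal L}({\mathcal N})$. By~(\ref{list}), the lifts have at least
\[\tfrac12\,q^{kr-n^{1.55}}=2^{n^3/4-O(n^{2.95})}\]
different patterns. Each pattern defines a matroid representable in characteristic zero, and by the Nullstellensatz this matroid is representable over $\mathbb K$.~$\qed$

\end{document}
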